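# Sharp Sample Size for Low-Rank Tensor Regression under Rank-One Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Li and Sun (2024) studied low-rank tensor estimation when the covariates have $2+2\lambda$ moments along rank-one directions, and they left minimax optimality open. We settle this question for linear regression with a scalar response, for fixed tensor order and arbitrary dimensions and Tucker ranks. Suppose that the covariance is well conditioned and the moment bound is a sufficiently large constant. For order $d$, largest dimension $p$ and ranks at most $r$, the necessary and sufficient sample size has order $p\,r^{(d-1)(1+1/\lambda)}$, with no logarithmic factor. Below a small multiple of this threshold, the minimax error is infinite, even without noise. Above a large multiple, it has order $\{(pr+r^d)/n\}^{\epsilon/(1+\epsilon)}$ when the noise has a bounded conditional moment of order $1+\epsilon\le2$. In particular, matrix sensing under rank-one fourth moments requires $pr^2$ observations rather than $pr$. Our general estimator is not computationally efficient, but nuclear norm minimization attains the threshold for noiseless matrices. The same construction shows that the worst-case cost of the rank is exponential in a power of $r$ for logistic regression with bounded signal.

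## 1 Introduction

### 1.1 Moment Conditions in Low-Rank Tensor Modeling

Low-rank tensor models are useful because they have few parameters. An order-$d$ tensor with dimensions $p$ and Tucker ranks $r$ is described by about $pr+r^d$ numbers. Under Gaussian designs, this count determines both the number of observations needed for recovery (Mu et al., 2014) and the optimal estimation error (Han et al., 2022).

For heavy-tailed data, Zhang et al. (2024) proposed a much weaker assumption on the covariate tensor $\mathcal X$. Apart from a well-conditioned covariance, they bound only the $(2+2\lambda)$-th moments of the projections $\langle\mathcal X,\mathbf v_1\circ\cdots\circ\mathbf v_d\rangle$. They analyze truncated gradient descent under this assumption, and in their conclusion they ask for matching lower bounds.

When the ranks are bounded, rank-one moments control all low-rank directions up to a constant. This fails when the ranks grow, because a unit tensor of Tucker ranks $r$ can have inner product $O(r^{-(d-1)/2})$ with every unit rank-one tensor. Such a direction may carry its entire variance on a rare event without affecting the rank-one moments. We determine the resulting cost exactly, up to constants.

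Our contributions are as follows. Here they are stated for equal ranks, a well-conditioned covariance and a large constant moment bound.

1. For linear regression with a scalar response, the sample size threshold has order $p\,r^{(d-1)(1+1/\lambda)}$ for every $\lambda>0$. Above it, we obtain the minimax error at every failure probability up to $e^{-2}$. The covariate exponent $\lambda$ determines the threshold, and the noise exponent $\epsilon$ determines the rate.
2. We prove a restricted isometry for truncated measurements that holds at this sample size. Its error term is governed by the dimension $p$ of the set of rank-one tensors. A direct small-ball argument would pay for all $pr+r^d$ parameters and lose a factor of at least $r$.
3. For logistic regression with signal in the unit ball, the large-sample minimax error exceeds the parametric rate by a factor $\exp\{\Theta(r^{(d-1)(1+1/\lambda)/2})\}$. For tensor PCA with correlated Gaussian noise of bounded rank-one variance, the minimax squared error has order $pr^{d-1}$.

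Section 2 presents the hard design, the isometry theorem and the estimator. Section 3 treats the three models, and Section 4 concludes. All proofs are in the appendices.

### 1.2 Related Literature

The closest work is Zhang et al. (2024), which is compared with ours in Table 1. For a vector parameter of dimension $D$, Sun et al. (2020) obtained the rate $(D/n)^{\epsilon/(1+\epsilon)}$ under sub-Gaussian covariates. Tajdini et al. (2026) obtained it, with a lower bound, under fourth moments in all directions. Li and Neykov (2026) cover low-rank trace regression with finite-variance noise under a Bernstein condition on all increments. The form of our error rate is therefore the expected one. The new findings are the threshold and the validity of this rate all the way down to it.

Lower isometry bounds for heavy-tailed designs are given by Koltchinskii and Mendelson (2015), Oliveira (2016), and Lecué and Mendelson (2017). These works assume moment or small-ball bounds in all directions, or in all sparse directions. Our proof adapts several known ideas:

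- Maurey's sampling method was applied to restricted isometries by Rudelson and Vershynin (2008). Matching the number of sampled atoms to the size of the measurement follows Bourgain (2014) and Haviv and Regev (2017). Those results concern bounded measurements and contain logarithmic factors.
- Gaussian smoothing with a PAC-Bayesian inequality follows Oliveira (2016) and Catoni and Giulini (2017). Oliveira et al. (2026) apply it to multilinear forms.
- Random subspaces far from all rank-one tensors are familiar in quantum information (Hayden et al., 2006).

The additional step here is to sample the atoms as polynomials in Gaussian variables. Their anti-concentration then replaces boundedness of the measurements.

**Table 1.** Scalar-response tensor regression with equal ranks, where $d_{\rm eff}\asymp pr+r^d$ and $\gamma=\epsilon/(1+\epsilon)$. All other model constants are held fixed.

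| Work | Covariates | Sample size | Error |
|---|---|---|---|
| Mu et al. (2014), noiseless | Gaussian | $d_{\rm eff}$ | $0$ |
| Zhang et al. (2024), efficient given a good initial value | Rank-one moments, $\lambda\le1$ | $p^{(1+\max(\lambda,\epsilon))/(2\lambda)}\log p$ (see Remark 1) | $d_{\rm eff}^{1/2}(\log p/n)^\gamma$ |
| This article, upper and lower bounds | Rank-one moments, $\lambda>0$ | $p\,r^{(d-1)(1+1/\lambda)}$ | $(d_{\rm eff}/n)^\gamma$ |

### 1.3 Notation

Tensors are written as calligraphic letters, $\circ$ is the outer product, and $\times_k$ is the mode-$k$ product. Fix $d\ge2$ and $1\le r_k\le p_k$. Let $\Theta$ be the set of tensors in $\mathbb R^{p_1\times\cdots\times p_d}$ with Tucker ranks at most $(r_1,\dots,r_d)$. Put
$$\bar p=\max_kp_k,\qquad R=\frac{r_1\cdots r_d}{\max_kr_k},\qquad d_{\rm eff}=\sum_{k=1}^dp_kr_k+\prod_{k=1}^dr_k .$$
We assume $\max_kr_k\le R$. Otherwise the largest rank can be lowered to $R$ without changing $\Theta$. It follows that $d_{\rm eff}\le(d+1)\bar pR$. Let $\mathbb S$ be the set of tensors in $\Theta-\Theta$ with unit Frobenius norm.

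Observations are i.i.d., and $P$ and $P_n$ denote population and sample averages. We write $f_{\mathcal B}(\mathcal X)=\langle\mathcal X,\mathcal B\rangle$ and $\mathrm T(v,\tau)=\operatorname{sgn}(v)\min(|v|,\tau)$. The $L^m$ norm of a random variable $Z$ is $\|Z\|_m$. Throughout,
$$s=2+2\lambda,\qquad q=1+\epsilon,\qquad\gamma=\epsilon/(1+\epsilon).$$
Positive constants $c,C,C_0,C_1,\dots$ depend only on $d$ and on the parameters $\lambda,\epsilon,\beta$ in the assumptions below.

## 2 Methodology

### 2.1 Rank-One Moments and a Hard Design

**Assumption 1.** For some $\lambda>0$ and $\beta,K\ge1$:

(a) $\mathbb E\mathcal X=0$, and the covariance of $\operatorname{vec}(\mathcal X)$ has all its eigenvalues in $[1,\beta]$.

(b) $\|\langle\mathcal X,\mathcal W\rangle\|_{2+2\lambda}\le K$ for every unit rank-one tensor $\mathcal W$.

After rescaling, this is the covariate condition of Zhang et al. (2024), whose $M_{x,2+2\lambda}$ corresponds to $K^{2+2\lambda}$. The quantity that governs our results is
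$$\Lambda=(K^2R)^{1+1/\lambda}.$$

The lower bounds start from a large linear space of low-rank tensors that rank-one projections barely see.

**Proposition 1.** *There are a constant $C_0\ge1$, depending only on $d$, and a linear subspace $H\subset\Theta$ of dimension $\bar p$, such that $\|\Pi_H\mathcal W\|_{\rm F}^2\le C_0/R$ for every unit rank-one $\mathcal W$. Here $\Pi_H$ is the orthogonal projection onto $H$.*

**Example 1.** Let $K\ge K_0:=(8sC_0)^{1/2}$, and put
$$\eta=\Big(\frac{4sC_0}{K^2R}\Big)^{1+1/\lambda}.$$
Then $\eta\le1/2$ and $\eta\asymp1/\Lambda$. Take an orthonormal basis $\{\mathcal B_j\}$ of the tensor space whose first $\bar p$ elements span $H$. Let $\xi_0$ be Bernoulli$(\eta)$ and let $\xi_1,\xi_2,\dots$ be random signs, all independent. Define
$$\mathcal X=\frac{\xi_0}{\sqrt\eta}\sum_{j\le\bar p}\xi_j\mathcal B_j+\sum_{j>\bar p}\xi_j\mathcal B_j .$$
This tensor is centered and has identity covariance. By Khintchine's inequality, every unit rank-one $\mathcal W$ satisfies
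$$\|\langle\mathcal X,\mathcal W\rangle\|_s\le\sqrt s\,\eta^{-\lambda/s}\sqrt{C_0/R}+\sqrt s=K/2+\sqrt s\le K .$$
Thus Assumption 1 holds, although an observation has a component in $H$ only with probability $\eta$.

### 2.2 A Restricted Isometry for Truncated Measurements

In Example 1, about $\bar p\Lambda$ observations are needed to see all of $H$. To show that no design is worse, we write low-rank tensors as expectations of random rank-one tensors. Put $\rho=(2^{d+1}R)^{1/2}$.

**Definition 1 (Representable tensors).** A tensor $\mathcal B$ is *representable* if
$$\mathcal B=\rho\,\mathbb E[\mathbf z_1\circ\cdots\circ\mathbf z_d],$$
where $\mathbb E\|\mathbf z_k\|^2\le1$ and the entries of all the $\mathbf z_k$ are polynomials of degree at most $d$ in a common standard Gaussian vector.

**Lemma 1.** *Every $\mathcal B\in\mathbb S$ is representable. If $d=2$, so is every matrix with nuclear norm at most $\rho$.*

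For $t\ge2$, define
$$\tau=K\sqrt R\,\Big(\frac n{\bar p+t}\Big)^{1/s},\qquad\omega=\Big(\frac{(\bar p+t)\Lambda}{n}\Big)^{\lambda/(1+\lambda)}.\tag{1}$$

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\chi$ be a fixed $\{0,1\}$-valued function of one observation. With probability at least $1-e^{-t}/4$, every representable $\mathcal B$ satisfies*
$$\tfrac1{72}P[\chi f_{\mathcal B}^2]-C\omega\;\le\;P_n\big[\chi\min(f_{\mathcal B}^2,\tau^2)\big]\;\le\;72\,P[\chi f_{\mathcal B}^2]+C\omega .$$

With $\chi=1$, the theorem gives a restricted eigenvalue of constant order once $n\ge C(\bar p+t)\Lambda$. The weight $\chi$ may also depend on the noise. We use this to show that observations with large noise account for only a small part of that eigenvalue.

### 2.3 Robust Estimation at the Threshold

Consider the model
$$y_i=\langle\mathcal X_i,\mathcal A^*\rangle+e_i,\qquad\mathcal A^*\in\Theta,\qquad i=1,\dots,n.\tag{2}$$

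**Assumption 2.** For some $\epsilon\in(0,1]$ and $\sigma>0$, almost surely $\mathbb E[e\mid\mathcal X]=0$ and $\mathbb E[|e|^{1+\epsilon}\mid\mathcal X]\le\sigma^{1+\epsilon}$.

Put
$$b=10^5\beta,\qquad\nu=\Big(\frac n{d_{\rm eff}+t}\Big)^{1/q},\qquad\zeta=\Big(\frac{d_{\rm eff}+t}n\Big)^\gamma .$$
Call $\mathcal A\in\Theta$ *feasible* if, for all $\mathcal B\in\mathbb S$,
$$\big|P_n\mathrm T\big((y-f_{\mathcal A})f_{\mathcal B},\,\sigma\nu\big)\big|\le C_1\sigma\zeta\tag{3}$$
and
$$P_n\big[\min(f_{\mathcal B}^2,\tau^2)\,1\{|y-f_{\mathcal A}|>b\sigma\}\big]\le1/400 .\tag{4}$$
The constant $C_1$ is fixed in Appendix C.1. The estimator $\widehat{\mathcal A}$ is any feasible tensor, or zero if there is none.

Condition (3) requires the truncated directional derivatives of the squared loss to be small. Near the threshold, some directions are seen by far fewer than $d_{\rm eff}$ observations, and truncation could affect all of them. Condition (4) prevents this by requiring moderate residuals on the observations that carry each direction.

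## 3 Applications to Tensor Models

For a given class of distributions, define the minimax error at failure probability $e^{-t}$ by
$$\mathfrak R_n(t)=\inf\Big\{\delta:\text{ some estimator has }\sup\mathbb P\big(\|\widehat{\mathcal A}-\mathcal A^*\|_{\rm F}>\delta\big)\le e^{-t}\Big\},$$
where the supremum runs over the class and $\inf\emptyset=\infty$.

### 3.1 Heavy-Tailed Tensor Linear Regression

**Theorem 2.** *Consider all models (2) that satisfy Assumptions 1 and 2, where $K\ge K_0$. Let $t\ge2$.*

*(a) If $n\le c(\bar p+t)\Lambda$, then $\mathfrak R_n(t)=\infty$. This holds even for a known isotropic design distribution and zero noise.*

*(b) If $n\ge C(\bar p+t)\Lambda$, then*
$$c\,\sigma\Big(\frac{d_{\rm eff}+t}n\Big)^{\epsilon/(1+\epsilon)}\le\mathfrak R_n(t)\le C\sigma\Big(\frac{d_{\rm eff}+t}n\Big)^{\epsilon/(1+\epsilon)}.$$
*The estimator of Section 2.3 attains the upper bound, and does so for every $K\ge1$.*

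The threshold is sharp in the dimensions, the ranks, the moment bound and the confidence level. No condition on the signal strength, condition number or initial value is needed. Under fourth moments, the threshold is $pr^2$ for matrices and $pr^4$ for third-order tensors. In the latter case it reaches the ambient dimension $p^3$ at $r=\sqrt p$, where the number of parameters is only of order $p^{3/2}$.

**Remark 1.** For bounded ranks, Theorem 2 shows how far the scalar-response case of Theorem 2 in Zhang et al. (2024) can be improved: the sample size can be reduced to $\bar p$ and the error to $(\bar p/n)^\gamma$, and no further. Their displayed sample size condition does not involve the ranks, and part (a) shows that its constant must depend on them. A good initial value does not remove this dependence. For equal ranks, our lower bound holds on a sphere of any radius around a known tensor with ranks exactly $r$ and bounded condition number. On that sphere, no estimator improves on the center by more than a factor $\sqrt2$ with probability $1-e^{-t}$ (Appendices A.2 and C.2).

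**Remark 2.** Taking $\eta=1/(2R)$ in Example 1 makes every unit rank-one projection sub-Gaussian with variance proxy $1+2C_0$. The proof of part (a) then shows that $n\gtrsim\bar pR$ is still necessary. For equal ranks, this is much larger than $d_{\rm eff}$ when $d\ge3$ and $1\ll r\ll\bar p$.

For noiseless matrices, a convex program attains the threshold.

**Corollary 1.** *Let $d=2$, $r_1=r_2=r$ and $e_i=0$. Suppose that Assumption 1 holds and $n\ge C(\bar p+t)(K^2r)^{1+1/\lambda}$, where $t\ge2$. With probability at least $1-e^{-t}$, every matrix of rank at most $r$ is the unique minimizer of the nuclear norm among all matrices with the same measurements.*

### 3.2 Heavy-Tailed Tensor Logistic Regression

Let $\Phi(v)=\log(1+e^v)$, and suppose that $y\in\{0,1\}$ satisfies $\mathbb P(y=1\mid\mathcal X)=\Phi'(\langle\mathcal X,\mathcal A^*\rangle)$.

**Theorem 3.** *Consider all such models with $\mathcal A^*\in\Theta$, $\|\mathcal A^*\|_{\rm F}\le1$, and covariates that satisfy Assumption 1, where $K\ge K_0$. For every $n$,*
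$$c\min\Big\{\Lambda^{-1/2},\ e^{c\sqrt\Lambda}\sqrt{d_{\rm eff}/n}\Big\}\le\mathfrak R_n(2)\le e^{C\sqrt\Lambda}\sqrt{d_{\rm eff}/n}.$$

In linear regression, the rare observations of Example 1 make up for their rarity by their size. In logistic regression, their size saturates the link function. Saturation is a known obstacle for large signals (Hazan et al., 2014). Here it occurs with a signal of norm at most one, identity covariance and bounded rank-one moments. Hence a bound that is polynomial in $K$ and the ranks, uniformly over this class, requires an assumption beyond Assumption 1.

### 3.3 Tensor PCA with Dependent Noise

The subspace $H$ also determines the cost of rank-one moment conditions on the noise.

**Proposition 2.** *Suppose that we observe one tensor $\mathcal Y=\mathcal A^*+\mathcal E$ with $\mathcal A^*\in\Theta$. Consider all centered Gaussian $\mathcal E$ such that $\operatorname{var}\langle\mathcal E,\mathcal W\rangle\le1$ for every unit rank-one $\mathcal W$. Then $c\sqrt{\bar pR}\le\mathfrak R_1(2)\le C\sqrt{\bar pR}$.*

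These noise distributions satisfy the local second moment condition of Zhang et al. (2024) at every radius. The rate $d_{\rm eff}^{1/2}$ therefore does not extend to equal ranks with $d\ge3$ and $1\ll r\ll\bar p$.

## 4 Conclusion and Discussion

Under rank-one moment conditions, the number of parameters still determines the error rate of scalar-response tensor regression, but it no longer determines the required sample size. That sample size is $\bar p(K^2R)^{1+1/\lambda}$, and a single hidden subspace is the worst case up to constants.

Two questions remain open here. First, our estimator uses the constants in the assumptions and is not computationally efficient. We do not know whether a polynomial-time method attains the threshold beyond the setting of Corollary 1. Second, regression with a tensor response contains model (2) and so inherits its lower bounds, but we have not determined the optimal dependence on the ranks of the response modes.

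## Appendix A. Preliminaries

### A.1 Standard Tools

**(F1) Gaussian polynomials** (Janson, 1997, Chapters 5 and 6). If $Z$ is a polynomial of degree at most $k$ in independent standard Gaussian variables, then $\|Z\|_m\le(m-1)^{k/2}\|Z\|_2$ for $m\ge2$. The Paley–Zygmund inequality then gives $\mathbb P(|Z|\ge\|Z\|_2/2)\ge9^{-k}/2$. Consequently,
$$\min(1,\|Z\|_2^m)\le C_{k,m}\,\mathbb E\min(1,|Z|^m).\tag{5}$$

**(F2) PAC-Bayesian inequality** (see Catoni and Giulini, 2017). Fix a probability measure $\mu_0$ and a bounded, jointly measurable family of functions $h_\theta$ of one observation. With probability at least $1-e^{-x}$, every probability measure $\mu$ satisfies
$$\int P_nh_\theta\,d\mu\le\int\log Pe^{h_\theta}\,d\mu+\frac{\mathrm{KL}(\mu\|\mu_0)+x}n .$$
If $0\le h\le1$, then $\log Pe^h\le2Ph$ and $\log Pe^{-h}\le-Ph/2$.

**(F3) Testing** (see Tsybakov, 2009, Chapter 2). There is an absolute constant $c_0\in(0,1)$ with the following property. Let the laws $Q_\theta$ be indexed by the unit sphere of $\mathbb R^N$, and suppose that $\mathrm{KL}(Q_\theta\|Q)\le c_0N$ for a common law $Q$. Then every estimator satisfies $\sup_\theta Q_\theta(\|\widehat\theta-\theta\|\ge1/4)\ge1/4$. For large $N$, this is Fano's inequality on a $1/2$-packing. For bounded $N$, it follows from Pinsker's inequality at two antipodal points.

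**(F4) Nets.** For order-$l$ tensors with all dimensions at most $m$, there is a set of at most $(1+4l)^{lm}$ unit rank-one tensors on which every seminorm attains at least half of its maximum over all unit rank-one tensors. To see this, take a product of $1/(2l)$-nets of the spheres and replace one factor at a time.

### A.2 Proof of Proposition 1

*Step 1.* (Random subspaces) For a subspace $V$ of tensors with all dimensions at most $m$, let $\mathrm{ov}(V)$ be the maximum of $\|\Pi_V\mathcal W\|_{\rm F}^2$ over unit rank-one $\mathcal W$. Let $V'$ be a uniformly random $k$-dimensional subspace of $V$. For fixed $\mathcal W$, concentration on the sphere gives
$$\mathbb P\Big(\|\Pi_{V'}\mathcal W\|_{\rm F}>\frac{\sqrt k+v}{\sqrt{\dim V}}\,\|\Pi_V\mathcal W\|_{\rm F}\Big)\le2e^{-cv^2}.$$
Take $v=C\sqrt m$ and apply (F4). With probability at least $3/4$,
$$\mathrm{ov}(V')\le C\,\frac{k+m}{\dim V}\,\mathrm{ov}(V).\tag{6}$$

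*Step 2.* (Two applications) Relabel the modes so that $p_1=\bar p$. Note that $r_1\le R\le r_2\cdots r_d$. By (6), the space $\mathbb R^{r_2\times\cdots\times r_d}$ has an $r_1$-dimensional subspace $V_0$ with
$$\mathrm{ov}(V_0)\le\frac{C\max_kr_k}{r_2\cdots r_d}=\frac{Cr_1}R .$$
Pad its elements with zeros, and let $V=\mathbb R^{\bar p}\otimes V_0$ be the space of tensors whose mode-1 slices lie in $V_0$. Then $V\subset\Theta$, $\dim V=\bar pr_1$ and $\mathrm{ov}(V)=\mathrm{ov}(V_0)$. A second application of (6), with $k=m=\bar p$, gives $H\subset V$ with $\mathrm{ov}(H)\le C/R$. ∎

For Remark 1, suppose that all ranks equal $r$. Then $V$ can be chosen to contain a tensor whose matricizations all have rank $r$ and condition number at most $C$. This is clear if $d=2$ or $r=1$. Otherwise, generate $V_0$ as the span of the mode-1 slices of a standard Gaussian $r\times\cdots\times r$ tensor. Its matricizations are $r\times r^{d-1}$ Gaussian matrices with $r^{d-1}\ge2r$, so all of them have condition number at most $C$ with probability at least $3/4$. This event intersects the event in (6).

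## Appendix B. Analysis of the Truncated Isometry

### B.1 Proof of Lemma 1

Relabel the modes so that $r_1$ is the largest rank. Write $\mathcal B=\mathcal S\times_{k=1}^d\mathbf U_k$, where $\mathbf U_k$ has $r_k'=\min(2r_k,p_k)$ orthonormal columns and $\|\mathcal S\|_{\rm F}=1$. Take independent $\mathbf g_k\sim N(0,\mathbf I_{r_k'})$ for $k\ge2$, and set
$$\mathbf z_k=\frac{\mathbf U_k\mathbf g_k}{\sqrt{r_k'}}\quad(k\ge2),\qquad\mathbf z_1=\frac{\sqrt{r_2'\cdots r_d'}}\rho\,\mathbf U_1\big(\mathcal S\times_{k=2}^d\mathbf g_k^\top\big).$$
Since $\mathbb E\mathbf g_k\mathbf g_k^\top=\mathbf I$, we have $\rho\,\mathbb E[\mathbf z_1\circ\cdots\circ\mathbf z_d]=\mathcal B$. Moreover, $\mathbb E\|\mathbf z_k\|^2=1$ for $k\ge2$, and $\mathbb E\|\mathbf z_1\|^2\le2^{d-1}R/\rho^2\le1$.

For a matrix with singular value decomposition $\mathbf{UDV}^\top$ and $\operatorname{tr}\mathbf D\le\rho$, take $\mathbf z_1=\mathbf U(\mathbf D/\rho)^{1/2}\mathbf g$ and $\mathbf z_2=\mathbf V(\mathbf D/\rho)^{1/2}\mathbf g$ with the same Gaussian vector $\mathbf g$. ∎

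### B.2 Proof of Theorem 1

The proof has four steps. Put $L=K\sqrt R$ and $a=(\bar p+t)/n$. By (1), $(L/\tau)^s=a$ and $\omega=\tau^2a$.

*Step 1.* (Smoothed rank-one tensors) Given a representation of $\mathcal B$, let
$$\mathbf w_k=\mathbf z_k+\mathbf g_k'/\sqrt{p_k},\qquad\mathcal W=\rho\,\mathbf w_1\circ\cdots\circ\mathbf w_d,$$
where the $\mathbf g_k'$ are new independent standard Gaussian vectors. We write $\mathbb E_{\mathcal W}$ and $\mathbb P_{\mathcal W}$ for integration over this auxiliary randomness. Then $\mathbb E_{\mathcal W}\mathcal W=\mathcal B$, and the entries of $\mathcal W$ are Gaussian polynomials of degree at most $d^2$.

Let $\mu_{\mathcal B}$ be the law of $(\mathbf w_1,\dots,\mathbf w_d)$, and let $\mu_0=\bigotimes_kN(0,\mathbf I/p_k)$. Conditioning on the $\mathbf z_k$ and using convexity of the divergence gives
$$\mathrm{KL}(\mu_{\mathcal B}\|\mu_0)\le\tfrac12\sum_kp_k\mathbb E\|\mathbf z_k\|^2\le d\bar p/2.\tag{7}$$
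By Minkowski's inequality and (F1), the $L^{ds}$ norm of each $\|\mathbf w_k\|$ is at most $C$. Hölder's inequality then gives $\mathbb E_{\mathcal W}\|\mathcal W\|_{\rm F}^s\le CR^{s/2}$. By Jensen's inequality and Assumption 1(b),
$$P|f_{\mathcal B}|^s\le\mathbb E_{\mathcal W}P|f_{\mathcal W}|^s\le CL^s.\tag{8}$$

*Step 2.* (Sampling error at a fixed covariate) Fix $u>0$ and an integer $m\ge1$. Let $\overline{\mathcal W}$ be the average of $m$ independent copies of $\mathcal W$, and define
$$\varphi_{\mathcal B}(\mathcal X)=\mathbb E_{\mathcal W}\min\Big\{1,\Big|\frac{f_{\mathcal W}(\mathcal X)}{u\sqrt m}\Big|^s\Big\}.$$
For fixed $\mathcal X$, the variable $Z=f_{\overline{\mathcal W}}(\mathcal X)-f_{\mathcal B}(\mathcal X)$ is a Gaussian polynomial of degree at most $d^2$, and $\mathbb E_{\mathcal W}Z^2\le\mathbb E_{\mathcal W}f_{\mathcal W}(\mathcal X)^2/m$. Markov's inequality and (F1), followed by (5), give
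$$\mathbb P_{\mathcal W}(|Z|>u)\le C\min\Big\{1,\Big(\frac{\mathbb E_{\mathcal W}f_{\mathcal W}(\mathcal X)^2}{u^2m}\Big)^{s/2}\Big\}\le C\varphi_{\mathcal B}(\mathcal X).\tag{9}$$
This holds for every $\mathcal X$, however large its norm. By (8), $P\varphi_{\mathcal B}\le C\{L/(u\sqrt m)\}^s$.

*Step 3.* (Tail probabilities at one level) Let $\psi_{\mathcal B}=\chi\,\mathbb P_{\mathcal W}(|f_{\overline{\mathcal W}}|>2u)$. By (9),
$$\chi1\{|f_{\mathcal B}|>3u\}-C\varphi_{\mathcal B}\le\psi_{\mathcal B}\le\chi1\{|f_{\mathcal B}|>u\}+C\varphi_{\mathcal B}.$$
The functions $\varphi_{\mathcal B}$ and $\psi_{\mathcal B}$ are averages, under $\mu_{\mathcal B}$ and $\mu_{\mathcal B}^{\otimes m}$ respectively, of $[0,1]$-valued families that do not depend on $\mathcal B$. Apply (F2) three times, using (7), and put $\kappa=(md\bar p+x)/n$. With probability at least $1-3e^{-x}$, every representable $\mathcal B$ satisfies
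$$P_n\varphi_{\mathcal B}\le2P\varphi_{\mathcal B}+\kappa,\qquad\tfrac12P\psi_{\mathcal B}-\kappa\le P_n\psi_{\mathcal B}\le2P\psi_{\mathcal B}+\kappa .$$
On this event, with $\mathrm{err}=\kappa+\{L/(u\sqrt m)\}^s$,
$$\begin{aligned}P_n[\chi1\{|f_{\mathcal B}|>u\}]&\ge\tfrac12P[\chi1\{|f_{\mathcal B}|>3u\}]-C\,\mathrm{err},\\P_n[\chi1\{|f_{\mathcal B}|>3u\}]&\le2P[\chi1\{|f_{\mathcal B}|>u\}]+C\,\mathrm{err}.\end{aligned}\tag{10}$$

*Step 4.* (Summation over levels) Let $\vartheta=2s/(s+2)$, so that $1<\vartheta<2$ and $s(1-\vartheta/2)=\vartheta$. For $j=0,1,\dots$, apply Step 3 with
$$u_j=2^{-j}\tau,\qquad m_j=\lceil2^{\vartheta j}\rceil,\qquad x_j=t+j+3 .$$
The total failure probability is less than $e^{-t}/4$. Both terms of $\mathrm{err}_j$ are at most $Ca2^{\vartheta j}$, and therefore
$$\sum_ju_j^2\,\mathrm{err}_j\le C\tau^2a\sum_j2^{-(2-\vartheta)j}\le C\omega .$$
For $v\ge0$, the function $F(v)=\sum_ju_j^21\{v>u_j\}$ satisfies
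$$\tfrac13\min(v^2,\tau^2)\le F(v)\le\tfrac43\min(v^2,\tau^2).$$
In particular, $F(v/3)\ge\min(v^2,\tau^2)/27$. Multiply (10) by $u_j^2$ and sum over $j$. With $M=\chi\min(f_{\mathcal B}^2,\tau^2)$, we obtain
$$\tfrac43P_nM\ge\tfrac1{54}PM-C\omega,\qquad\tfrac1{27}P_nM\le\tfrac83PM+C\omega .$$
Finally, (8) gives $0\le P[\chi f_{\mathcal B}^2]-PM\le C\tau^{2-s}L^s=C\omega$. ∎

### B.3 Proof of Corollary 1

If $\mathbf A$ has rank at most $r$ and $\|\mathbf A+\mathbf B\|_*\le\|\mathbf A\|_*$, then $\|\mathbf B\|_*\le\sqrt{8r}\,\|\mathbf B\|_{\rm F}$ (Recht et al., 2010, proof of Theorem 3.3). Here $\rho=\sqrt{8r}$, so for $\mathbf B\ne0$ the matrix $\mathbf B/\|\mathbf B\|_{\rm F}$ is representable. On the event of Theorem 1 with $\chi=1$, its truncated empirical second moment is at least $1/72-C\omega>0$. Hence the measurements of $\mathbf B$ cannot all vanish. ∎

## Appendix C. Proofs for the Tensor Models

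### C.1 Upper Bound in Theorem 2(b)

By rescaling, assume $\sigma=1$. The sample size condition makes $\omega$ smaller than any prescribed constant. It also gives $\bar a:=(d_{\rm eff}+t)/n\le1$.

*Step 1.* (The true tensor satisfies (4)) Apply Theorem 1 with $\chi=1$ and with $\chi=1\{|e|>b\}$. In the second case, $P[\chi f_{\mathcal B}^2]\le\beta/b$ by the conditional Markov inequality. Thus, with probability at least $1-e^{-t}/2$, every $\mathcal B\in\mathbb S$ satisfies
$$P_n\min(f_{\mathcal B}^2,\tau^2)\ge\tfrac1{100},\qquad P_n\big[\min(f_{\mathcal B}^2,\tau^2)1\{|e|>b\}\big]\le\tfrac1{400}.\tag{11}$$

*Step 2.* (The true tensor satisfies (3)) Write $\mathcal B\in\mathbb S$ as in Appendix B.1. With independent standard Gaussian arrays $\mathcal G_0$ and $\mathbf G_k$, put
$$\widetilde{\mathcal B}=\Big(\mathcal S+\frac{\mathcal G_0}{\sqrt{r_1'\cdots r_d'}}\Big)\times_{k=1}^d\Big(\mathbf U_k+\frac{\mathbf G_k}{\sqrt{p_k}}\Big).$$
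Then $\mathbb E\widetilde{\mathcal B}=\mathcal B$ and $\mathbb E\|\widetilde{\mathcal B}\|_{\rm F}^2=2^{d+1}$. The joint law of the perturbed core and factors has divergence $\frac12(\prod_kr_k'+\sum_kp_kr_k')\le2^dd_{\rm eff}$ from its centered version, which we use as the prior.

Every square-integrable $Z$ satisfies
$$\mathrm T(\mathbb EZ,1)-\mathbb E\,\mathrm T(Z,1)\le2\min(1,\|Z\|_2^2).$$
Indeed, the left side is always at most $2$. If $\|Z\|_2\le1$, it equals $\mathbb E[Z-\mathrm T(Z,1)]$, which is at most $\mathbb EZ^2$. By (5), every Gaussian polynomial of degree at most $d+1$ therefore satisfies
$$\mathrm T(\mathbb EZ,1)\le\mathbb Eh(Z),\qquad\text{where }h(v)=\mathrm T(v,1)+C\min(1,v^2).\tag{12}$$

The function $h$ is bounded. Considering $|v|\le1$ and $|v|>1$ separately shows that $\exp h(v)\le1+v+C|v|^q$. By Assumptions 1(a) and 2, for fixed $\widetilde{\mathcal B}$,
$$\log P\exp h(ef_{\widetilde{\mathcal B}}/\nu)\le C\nu^{-q}\|\widetilde{\mathcal B}\|_{\rm F}^q=C\bar a\,\|\widetilde{\mathcal B}\|_{\rm F}^q .$$
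Apply (12) to $Z=e_if_{\widetilde{\mathcal B}}(\mathcal X_i)/\nu$ for each $i$, and then apply (F2) with $x=t+1$. With probability at least $1-e^{-t}/2$,
$$P_n\mathrm T(ef_{\mathcal B},\nu)\le C_1\nu\bar a=C_1\zeta\qquad\text{for all }\mathcal B\in\mathbb S.$$
This defines $C_1$. Since $\mathbb S=-\mathbb S$, the tensor $\mathcal A^*$ satisfies (3).

*Step 3.* (Feasible tensors are close to the truth) Work on the events of Steps 1 and 2. Let $\mathcal A=\mathcal A^*+\Delta\mathcal B$ be feasible, with $\Delta>0$ and $\mathcal B\in\mathbb S$. Its residual is $e'=e-\Delta f_{\mathcal B}$.

If $\Delta\le2b^2/\nu$, we are done, because $1/\nu=\bar a^{1/q}\le\zeta$. Otherwise, let $J=\{|e|\le b,\ |e'|\le b\}$. By (4) and (11),
$$P_n[f_{\mathcal B}^21_J]\ge\tfrac1{100}-\tfrac2{400}=\tfrac1{200}.$$
On $J$ we have $|f_{\mathcal B}|\le2b/\Delta$, so both $|ef_{\mathcal B}|$ and $|e'f_{\mathcal B}|$ are at most $2b^2/\Delta\le\nu$. Hence the difference $\mathrm T(ef_{\mathcal B},\nu)-\mathrm T(e'f_{\mathcal B},\nu)$ equals $\Delta f_{\mathcal B}^2$ on $J$. Outside $J$ it is nonnegative, because truncation is monotone. Averaging and applying (3) to both tensors gives $\Delta/200\le2C_1\zeta$. ∎

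### C.2 Lower Bounds in Theorem 2

*Step 1.* (Part (a)) Use the design of Example 1, with zero noise or any fixed admissible noise independent of the covariates. Fix $\delta>0$ and any $\mathcal A_0$ in the space $V$ of Appendix A.2. Let $\mathcal A^*=\mathcal A_0+\delta\theta$, where $\theta$ is uniform on the unit sphere of $H$. Then $\mathcal A^*\in\Theta$.

Let $N_1\sim\mathrm{Binomial}(n,\eta)$ count the observations with $\xi_0=1$, and condition on the covariates. The subspace $H_0\subset H$ orthogonal to all the covariates has dimension at least $\bar p-N_1$. The event $\|\Pi_{H_0}\theta\|_{\rm F}^2\ge1/2$ has probability at least $1/2$ if $N_1\le\bar p/2$, and probability one if $N_1=0$.

The reflection $\theta\mapsto\theta-2\Pi_{H_0}\theta$ preserves the law of $\theta$, this event and the data. On the event, it moves $\mathcal A^*$ by at least $\sqrt2\delta$. Every estimator therefore has error at least $\delta/\sqrt2$ with probability at least
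$$\max\big\{\tfrac14\mathbb P(N_1\le\bar p/2),\ \tfrac12\mathbb P(N_1=0)\big\}.$$
If $n\eta\le(\bar p+t)/24$, then $n\eta\le\bar p/20$ or $n\eta\le t/4$. In the first case, Markov's inequality bounds this maximum below by $9/40$. In the second case, it is at least $\frac12(1-\eta)^n\ge\frac12e^{-t/2}$. Both values exceed $e^{-t}$ for $t\ge2$. Since $\delta$ is arbitrary and $\eta\asymp1/\Lambda$, part (a) follows.

*Step 2.* (A family for part (b)) We adapt the usual rare-response construction to a standard Gaussian design, which satisfies Assumption 1. The set $\Theta$ contains a linear space of dimension $\prod_kr_k$. As in Appendix A.2, it also contains one of dimension $p_kr_k$ for each $k$. Choose one of these spaces with dimension $N\ge d_{\rm eff}/(d+1)$.

For a unit tensor $\theta$ in this space and $\alpha\in(0,1)$, put
$$z=f_\theta(\mathcal X),\qquad\pi=\min\{1,\ \alpha(1+z^2)^{1/(2\gamma)}\},$$
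and let
$$y\mid\mathcal X\ \sim\ (1-\pi)\delta_0+\pi N(\alpha^\gamma z/\pi,\ \pi^{-2/q}),$$
where $\delta_0$ is the point mass at zero. This is model (2) with $\mathcal A^*=\alpha^\gamma\theta$. If $\pi=1$, the noise is standard normal. If $\pi<1$, then $\alpha^\gamma|z|/\pi\le\pi^{-1/q}$, so the conditional $L^q$ norm of $y$ is at most $2$. Thus Assumption 2 holds with $\sigma=4$. Other values of $\sigma$ follow by scaling.

Take $(1-\alpha)\delta_0+\alpha N(0,\alpha^{-2/q})$ as the reference law of $y$ given $\mathcal X$. Since $\pi\ge\alpha$, the conditional divergence from it is at most $\pi\{2\log(\pi/\alpha)+z^2/2\}$. As $z$ is standard normal, both the expectation of this bound and $\mathbb E\pi$ are at most $C_2\alpha$, for some $C_2\ge1$.

*Step 3.* (Dimension and confidence) Recall that $n\ge d_{\rm eff}+t$. With $\alpha=c_0N/(C_2n)$, fact (F3) gives $\mathfrak R_n(t)\ge c\sigma(d_{\rm eff}/n)^\gamma$.

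Next, take $\alpha=t/(4C_2n)$. The sample laws for $\theta$ and $-\theta$ coincide on the event that all responses are zero, and this event has probability $(1-\mathbb E\pi)^n\ge e^{-t/2}$. Under one of the two laws, any estimator has error at least $\alpha^\gamma$ with probability at least $e^{-t/2}/2>e^{-t}$. Thus $\mathfrak R_n(t)\ge c\sigma(t/n)^\gamma$. The two bounds together prove the claim. ∎

### C.3 Proof of Theorem 3

We use the bounds $e^{-|v|}/4\le\Phi''(v)\le e^{-|v|}$.

*Step 1.* (Lower bound) Use Example 1 with $\mathcal A^*=\mathcal B_1/2+\delta\theta$, where $\theta\in H$ has unit norm and $\delta\le\sqrt\eta/2$. Take $\mathcal B_1/2$ as the reference parameter. When $\xi_0=0$, both linear predictors vanish. When $\xi_0=1$, the reference predictor has absolute value $1/(2\sqrt\eta)$, and the two predictors differ by $\delta Z/\sqrt\eta$. Here $Z=\sum_{j\le\bar p}\xi_j\langle\mathcal B_j,\theta\rangle$ is sub-Gaussian with variance proxy one.

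By Taylor's formula for $\Phi$, the divergence per observation is at most
$$\frac{\delta^2}2\,e^{-1/(2\sqrt\eta)}\,\mathbb E\big[Z^2e^{|Z|/2}\big]\le C\delta^2e^{-1/(2\sqrt\eta)}.$$
Fact (F3) now gives
$$\mathfrak R_n(2)\ge c\min\big\{\sqrt\eta,\ e^{1/(4\sqrt\eta)}\sqrt{\bar p/n}\big\}.$$
We have $\eta\asymp1/\Lambda$ and $\bar p\ge d_{\rm eff}/\{(d+1)\Lambda\}$. Decreasing the constant in the exponent absorbs the resulting factor $\Lambda^{-1/2}$ in the second term.

*Step 2.* (Estimating the conditional probability) Consider the sets $\{y=1,f_{\mathcal B}>0\}$ and $\{f_{\mathcal A}>v,f_{\mathcal B}>0\}$, for $\mathcal A\in\Theta$, $\mathcal B\in\Theta-\Theta$ and $v\in\mathbb R$. Each is defined by at most two polynomial conditions of bounded degree in at most $3d_{\rm eff}+1$ parameters. Their VC dimension is therefore at most $Cd_{\rm eff}$ (Goldberg and Jerrum, 1995). The expected uniform deviation of $P_n$ from $P$ on these sets is then at most $C\sqrt{d_{\rm eff}/n}$ (Vershynin, 2018, Theorem 8.3.23).

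Since $\Phi'(f_{\mathcal A})=\int1\{f_{\mathcal A}>v\}\Phi''(v)\,dv$, with probability at least $1-e^{-2}$ we have
$$\sup_{\mathcal A,\mathcal B}\big|(P_n-P)\big[(y-\Phi'(f_{\mathcal A}))1\{f_{\mathcal B}>0\}\big]\big|\le C\sqrt{d_{\rm eff}/n}.$$
Let $\widehat{\mathcal A}$ minimize $\sup_{\mathcal B}|P_n[(y-\Phi'(f_{\mathcal A}))1\{f_{\mathcal B}>0\}]|$, up to $n^{-1/2}$, over the unit ball of $\Theta$. Comparing with $\mathcal A^*$ and taking $\mathcal B=\pm(\widehat{\mathcal A}-\mathcal A^*)$ gives
$$P\big|\Phi'(f_{\widehat{\mathcal A}})-\Phi'(f_{\mathcal A^*})\big|\le C\sqrt{d_{\rm eff}/n}.\tag{13}$$

*Step 3.* (Returning to the parameter) Write $\widehat{\mathcal A}-\mathcal A^*=\Delta\mathcal B$ with $\mathcal B\in\mathbb S$. By (8) and Hölder's inequality,
$$\tfrac34\le P\big[f_{\mathcal B}^21\{|f_{\mathcal B}|\ge\tfrac12\}\big]\le CK^2R\;P\big(|f_{\mathcal B}|\ge\tfrac12\big)^{\lambda/(1+\lambda)}.$$
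Hence $P(|f_{\mathcal B}|\ge1/2)\ge c/\Lambda$. By Chebyshev's inequality, both $|f_{\widehat{\mathcal A}}|$ and $|f_{\mathcal A^*}|$ are at most $C\sqrt\Lambda$ on at least half of this event. The left side of (13) is therefore at least $c\Lambda^{-1}e^{-C\sqrt\Lambda}\Delta$. Since $\Lambda\ge1$, the upper bound follows. ∎

### C.4 Proof of Proposition 2

For the lower bound, take $\mathcal E=\sqrt{R/C_0}\,\Pi_H\mathcal G$, where $\mathcal G$ is a standard Gaussian tensor. This noise is admissible by Proposition 1. For $\mathcal A^*=\delta\theta$ with $\theta\in H$ of unit norm, the divergence from the model with $\mathcal A^*=0$ is $C_0\delta^2/(2R)$. Apply (F3) with $\delta=c\sqrt{\bar pR}$.

For the upper bound, let $\|\cdot\|_{\rm inj}$ denote the largest inner product with a unit rank-one tensor. By (F4) and a union bound, $\|\mathcal E\|_{\rm inj}\le C\sqrt{\bar p}$ with probability at least $1-e^{-2}$. A minimizer $\widehat{\mathcal A}$ of $\|\mathcal Y-\mathcal A\|_{\rm inj}$ over $\Theta$ then satisfies $\|\widehat{\mathcal A}-\mathcal A^*\|_{\rm inj}\le C\sqrt{\bar p}$. For $\mathcal B\in\mathbb S$, Step 1 of Appendix B.2 gives
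$$1=\mathbb E_{\mathcal W}\langle\mathcal B,\mathcal W\rangle\le C\sqrt R\,\|\mathcal B\|_{\rm inj}.$$
Hence $\|\widehat{\mathcal A}-\mathcal A^*\|_{\rm F}\le C\sqrt{\bar pR}$. ∎
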